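\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bbH}{\mathbb H}
\newcommand{\A}{\mathcal A}
\newcommand{\Ball}{\mathcal B}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of Ho's Local Limit and Delocalization Theorems for Polynomials in Two Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
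\maketitle

\begin{abstract}
We give a short proof of Ho's local limit theorem and eigenvector delocalization for a self-adjoint polynomial in $C_N$ and $U_N^*D_NU_N$. Here $C_N$, $D_N$ are strongly convergent deterministic real diagonal matrices, $U_N$ is Haar unitary, and the $M_n(\C)$-valued subordination functions are assumed to satisfy Ho's regularity condition on a compact interval. A single compactness argument replaces the quantitative stability analysis. Both conclusions are obtained on every scale $N^{-\theta}$ with $0<\theta<1/4$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $C_N$ and $D_N$ be nonrandom real diagonal matrices of size $N$, and let $U_N$ be a Haar unitary matrix. Put $c_N=C_N$ and $d_N=U_N^*D_NU_N$. We assume throughout that $C_N$ and $D_N$ converge strongly in distribution to bounded variables $c$ and $d$, which we take to be free. Fix a self-adjoint noncommutative polynomial $P$, and let $M_\eta(x)$ count the eigenvalues of $P_N=P(c_N,d_N)$ in $[x-\eta,x+\eta]$.

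Ho \cite{Ho} introduced a regularity condition, relative to a compact interval $I$, for the subordination functions of a linearization of $P$; it is recalled in Definition \ref{reg}. Under this condition the law of $P(c,d)$ has a continuous density $\rho$ on $I$. Assuming the same condition, we prove the following for every $\theta\in(0,1/4)$. If $N^{-\theta}\le\eta_N\to0$, then
\[
\sup_{x\in I}\left|\frac{M_{\eta_N}(x)}{2N\eta_N}-\rho(x)\right|\to0\qquad\text{almost surely.}
\]
Moreover, there are $K,\delta>0$ such that for large $N$, outside an event of probability at most $\exp(-N^\delta)$, every unit eigenvector $v$ of $P_N$ with eigenvalue in $I$ satisfies
\[
\max_{1\le k\le N}|v(k)|^2\le KN^{-\theta}.
\]
These statements contain the two main results of \cite{Ho}, Theorems 3.17 and 3.19, whose scale is $N^{-\alpha/12}$ up to logarithms, with $0<\alpha<1$. Like the local limit theorem there, ours gives no rate of convergence.

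For the sum $c_N+d_N$, results of this kind are due to Kargin \cite{Kargin}, who reached the scale $N^{-1/7}$. Bao, Erd\H os and Schnelli verified his smoothness condition in the regular bulk \cite{BES1} and went down to the optimal scale \cite{BES2}. For Wigner matrices, local laws and delocalization go back to Erd\H os, Schlein and Yau \cite{ESY}. Polynomials in Wigner matrices are treated by Erd\H os, Kr\"uger and Nemish \cite{EKN} and, at the level of bulk universality, by Guionnet, Huang and Wang \cite{GHW}. In our model, Parraud \cite{Parraud} used free stochastic calculus to compare smooth statistics of $P_N$ with those of $P$ evaluated at free copies of $C_N$ and $D_N$. To get a local limit theorem from his estimate, one would still have to compare this $N$-dependent free model with $P(c,d)$ on shrinking intervals. For general $P$, the only earlier treatment of the two theorems that we know is \cite{Ho}.

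The argument in \cite{Ho}, modelled on \cite{Kargin}, has five stages. It bounds the inverse of the averaged Cauchy transform, controls the imaginary parts of approximate subordination functions, estimates integrals by the L\'evy distance, applies the Newton--Kantorovich theorem, and removes a regularization $it$ from the spectral parameter. Proposition \ref{key} replaces all five. We draw a small ball around the boundary value of the subordination functions, and take the \emph{smallest} $t\ge0$ for which the approximate subordination functions lie in the ball. Inside the ball every inverse we need is automatically bounded, so every limit point solves the subordination equations. The only solution in the ball is its center. Hence the approximate subordination functions are eventually in the interior of the ball, and the smallest $t$ must be $0$.

The other ingredients are known. The approximate subordination functions are those of \cite{Kargin,Ho}. The invariance identity behind them comes from Pastur and Vasilchuk \cite{PV}, and appears with matrix coefficients in \cite{BBC,Ho}. Continuity arguments in the spectral parameter are standard for local laws, where they are usually paired with a quantitative stability bound; see \cite{BES1}. Our contribution is the qualitative form of this argument described above. Besides the existence of linearizations, we quote three general theorems: asymptotic freeness, subordination in the open upper half-plane, and concentration of Haar measure. No result of \cite{Ho} is assumed.

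Section 2 states these tools. Section 3 studies the linearized model and then derives the two theorems.

\section{Preliminaries}

\subsection{Free Probability and Strong Convergence}

Let $c,d$ be free self-adjoint elements of a von Neumann algebra $\A$ with a faithful normal tracial state $\tau$. Denote their laws by $\mu_1,\mu_2$, and the empirical eigenvalue distributions of $C_N,D_N$ by $\mu_1^{(N)},\mu_2^{(N)}$. Our standing assumption of \emph{strong convergence} means that, for $j=1,2$,
\[
\mu_j^{(N)}\to\mu_j\ \text{ weakly},\qquad \supp\mu_j^{(N)}\to\supp\mu_j\ \text{ in the Hausdorff distance}.
\]
In particular $\|C_N\|$ and $\|D_N\|$ are bounded. We write $\Tr$ for the trace of a matrix and $\tr$ for the normalized trace. Voiculescu's asymptotic freeness theorem \cite{V91}, \cite[Theorem 5.4.10]{AGZ} says that
\begin{equation}\label{free}
\E\tr q(c_N,d_N)\to\tau(q(c,d))\qquad\text{for every noncommutative polynomial }q.
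\end{equation}

\subsection{Operator-valued Subordination}

Given Hermitian $\gamma_1,\gamma_2\in M_n(\C)$, put $a_1=\gamma_1\otimes c$, $a_2=\gamma_2\otimes d$ and $H=a_1+a_2$. We identify $b\in M_n(\C)$ with $b\otimes1$. The symbol $\av{\cdot}$ denotes the $M_n(\C)$-valued partial trace, which is $\mathrm{id}\otimes\tau$ on $M_n(\C)\otimes\A$ and $\mathrm{id}\otimes\tr$ on $M_n(\C)\otimes M_N(\C)$. Whenever the inverses exist, set
\[
R(\beta)=(\beta-H)^{-1},\qquad G_H(\beta)=\av{R(\beta)},\qquad G_j(b)=\int(b-s\gamma_j)^{-1}\,\mu_j(ds).
\]
Let $\bbH^+$ be the set of $\beta\in M_n(\C)$ for which $\Im\beta=(\beta-\beta^*)/2i$ is positive definite. Recall that $\|(\beta-Y)^{-1}\|\le1/t$ if $Y$ is self-adjoint and $\Im\beta\ge t>0$.

\begin{theorem}[Voiculescu \cite{V00}; see also {\cite[Section 5]{BBC}}]
Let $E_j$ be the trace-preserving conditional expectation onto the von Neumann algebra generated by $M_n(\C)$ and $a_j$. There are analytic maps $\omega_1,\omega_2:\bbH^+\to\bbH^+$ such that $\Im\omega_j(\beta)\ge\Im\beta$ and
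\[
E_j[R(\beta)]=(\omega_j(\beta)-a_j)^{-1},\qquad \beta\in\bbH^+,\quad j=1,2.
\]
\end{theorem}

Taking the partial trace, before and after multiplying on the right by $a_j$, gives
\begin{equation}\label{sub1}
G_H=G_j(\omega_j),\qquad G_H\,\omega_j=1+\av{Ra_j}.
\end{equation}
Since $\av{RH}=G_H\beta-1$, summing the second identity over $j$ gives
\begin{equation}\label{sub2}
G_H\cdot(\omega_1+\omega_2-\beta)=1.
\end{equation}
Thus $\omega=(\omega_1,\omega_2)$ is the pair of subordination functions used in \cite{BMS,Ho}.

\subsection{Linearization}

Every self-adjoint $P\in\C\langle X_1,X_2\rangle$ has a \emph{linearization} \cite{Anderson}, \cite[Section 4]{BBC}. This is a matrix
\[
L=\gamma_0\otimes1+\gamma_1\otimes X_1+\gamma_2\otimes X_2=\begin{pmatrix}\ell&u\\u^*&Q\end{pmatrix}
\]
with Hermitian $\gamma_j\in M_n(\C)$ and a $1\times1$ corner $\ell$, such that $Q$ has an inverse with polynomial entries and $P=\ell-uQ^{-1}u^*$. (For $n=1$ this means $L=P$.) We fix any such $L$. At self-adjoint arguments and for $\Im z>0$, the Schur complement formula reads
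\begin{equation}\label{schur}
(ze_{1,1}-L)^{-1}=\begin{pmatrix}1\\-Q^{-1}u^*\end{pmatrix}(z-P)^{-1}\begin{pmatrix}1&-uQ^{-1}\end{pmatrix}-\begin{pmatrix}0&0\\0&Q^{-1}\end{pmatrix},
\end{equation}
where $e_{p,q}$ denotes a matrix unit. In particular the $(1,1)$ block is $(z-P)^{-1}$.

\subsection{Concentration of Measure}

We write $\|Y\|_{HS}=(\Tr Y^*Y)^{1/2}$. The next statement is \cite[Corollary 17]{MM}, applied to $\pm\Re F$ and $\pm\Im F$.

\begin{theorem}\label{conc}
If $F:U(N)\to\C$ is $\Lambda$-Lipschitz for $\|\cdot\|_{HS}$, then for all $s>0$,
\[
\P\big(|F(U_N)-\E F(U_N)|\ge s\big)\le4\exp\left(-\frac{Ns^2}{24\Lambda^2}\right).
\]
\end{theorem}

\section{The Unitarily Invariant Model}

\subsection{The Linearized Sum}

\begin{notation}
The letter $K$ denotes positive constants, independent of $N$, that may change from line to line.
\begin{enumerate}
\item $A_1=\gamma_1\otimes c_N$, $A_2=\gamma_2\otimes d_N$ and $H_N=A_1+A_2$.
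\item $R_N(\beta)=(\beta-H_N)^{-1}$ and $g_N(\beta)=\E\av{R_N(\beta)}$.
\item $\beta(z,t)=ze_{1,1}-\gamma_0+it$, for $\Im z\ge0$ and $t\ge0$.
\item Where $g_N$ is invertible, we imitate \eqref{sub1} and define $\omega^{(N)}=(\omega_1^{(N)},\omega_2^{(N)})$ by
\[
\omega_j^{(N)}=g_N^{-1}\big(1+\E\av{R_NA_j}\big).
\]
\end{enumerate}
\end{notation}

The computation that gave \eqref{sub2} also gives
\begin{equation}\label{sum}
\omega_1^{(N)}+\omega_2^{(N)}-\beta=g_N^{-1}.
\end{equation}

\begin{lemma}\label{basic}
Let $\eta=\Im z\in(0,1]$, $t\ge0$ and $R_N=R_N(\beta(z,t))$. Then $\|R_N\|\le K/\eta$. For deterministic $T,Y\in M_{nN}(\C)$ with $T\ne0$, and for $s>0$,
\begin{align}
\P\big(|\Tr T(R_N-\E R_N)|\ge s\big)&\le4\exp\left(-\frac{N\eta^4s^2}{K\|T\|_{HS}^2}\right),\label{tail}\\
\E\big\|\av{R_NY}-\E\av{R_NY}\big\|&\le\frac{K\|Y\|}{N\eta^2}.\label{fluct}
\end{align}
The constants do not depend on $z,t,s,T,Y$.
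\end{lemma}

\begin{proof}
Since $\beta(z,0)-H_N=ze_{1,1}-L(c_N,d_N)$, the norm bound for $t=0$ is read off from \eqref{schur}, as in \cite[Lemma 4.3]{BBC}. For $t>0$ we have $R_N=(1-itR_N)R_N(\beta(z,0))$ and $\|tR_N\|\le1$, so the bound at most doubles.

By the resolvent identity, $U_N\mapsto R_N$ is now $K\eta^{-2}$-Lipschitz for the Hilbert--Schmidt norms, and \eqref{tail} follows from Theorem \ref{conc}. The $(p,q)$ entry of $\av{R_NY}$ is $\Tr TR_N$ with $T=N^{-1}Y(e_{q,p}\otimes1)$, and $\|T\|_{HS}\le N^{-1/2}\|Y\|$. Integrating \eqref{tail} over $s$ and summing over the $n^2$ entries gives \eqref{fluct}.
\end{proof}

To treat the two summands together, write $U=1\otimes U_N$ and introduce the deterministic matrices
\[
B_1=\gamma_1\otimes C_N,\qquad B_2=\gamma_2\otimes D_N,\qquad S_1=\E R_N,\qquad S_2=\E[UR_NU^*].
\]
Note that $\av{S_1}=\av{S_2}=g_N$.

\begin{lemma}\label{approx}
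Let $\eta=\Im z\in(0,1]$ and $t\ge0$. If $g_N$ is invertible at $\beta=\beta(z,t)$, then at this point
\[
\big\|g_N\,(\omega_j^{(N)}-B_j)\,S_j-g_N\big\|\le\frac{K}{N\eta^3},\qquad j=1,2,
\]
with $K$ independent of $z$ and $t$.
\end{lemma}

\begin{proof}
For Hermitian $Z\in M_N(\C)$, replacing $d_N$ by $e^{isZ}d_Ne^{-isZ}$ does not change $\E R_N$. Differentiating at $s=0$ gives
\[
\E[R_N(1\otimes Z)A_2R_N]=\E[R_NA_2(1\otimes Z)R_N],
\]
and by linearity this holds for all $Z$. Take $Z=e_{k,l}$, multiply on the left by $1\otimes e_{l,k}$, and sum over $k,l$. Since $\sum_{k,l}(1\otimes e_{l,k})Y(1\otimes e_{k,l})=N\av Y$, we get
\[
\E[\av{R_N}A_2R_N]=\E[\av{R_NA_2}R_N].
\]
Substituting $A_2R_N=(\beta-A_1)R_N-1$ and $\av{R_NA_2}=\av{R_N}\beta-1-\av{R_NA_1}$ turns this into
\[
\E\big[\big(1+\av{R_NA_1}-\av{R_N}A_1\big)R_N\big]=g_N.
\]
Now replace $\av{R_NA_1}$ and $\av{R_N}$ by their expectations. The left side becomes $g_N(\omega_1^{(N)}-B_1)S_1$. By Lemma \ref{basic}, the error is at most $K(N\eta^2)^{-1}\eta^{-1}$. This proves the case $j=1$.

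Conjugation by $U$ preserves partial traces and turns $H_N$ into $B_2+\gamma_1\otimes U_NC_NU_N^*$. This is the same model with the two summands exchanged, so the case $j=2$ follows.
\end{proof}

\begin{definition}[\cite{Ho}]\label{reg}
The model is \emph{regular} on a compact interval $I$ if the following holds. For some $\kappa>0$, the map $(z,t)\mapsto\omega(\beta(z,t))$, defined for $z\in I+i[0,\kappa]$ and $t>0$, extends continuously to $t\ge0$. Moreover, for each $x\in I$ the boundary value $w^x=\omega(\beta(x,0))$ satisfies:
\begin{enumerate}
\item[A.] $w_j^x-s\gamma_j$ is invertible for all $s\in\supp\mu_j$ and $j=1,2$;
\item[B.] the map $(w_1,w_2)\mapsto\big((w_1+w_2-\beta(x,0))^{-1}-G_j(w_j)\big)_{j=1,2}$ has an invertible derivative at $w^x$.
\end{enumerate}
\end{definition}

This is \cite[Definition 3.8]{Ho} in the case used for the main theorems there, except that we impose A and B only at real points. Condition A lets us pass to the limit $t\downarrow0$ in \eqref{sub1} and \eqref{sub2}, so $w^x$ solves
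\begin{equation}\label{system}
G_j(w_j)\cdot\big(w_1+w_2-\beta(x,0)\big)=1,\qquad j=1,2.
\end{equation}
In particular the map in B is defined and analytic near $w^x$. By the inverse function theorem, $w^x$ is an \emph{isolated} solution of \eqref{system}. We use B in no other way.

For $x\in I$ put
\[
g(x)=G_1(w_1^x),\qquad\rho(x)=-\frac1\pi\Im\big(g(x)_{1,1}\big).
\]
By compactness, A remains true at $\omega(\beta(z,0))$ when $\Re z\in I$ and $\Im z>0$ is small. For such $z$, \eqref{schur} and \eqref{sub1} give
\[
\tau\big((z-P(c,d))^{-1}\big)=\lim_{t\downarrow0}G_H(\beta(z,t))_{1,1}=G_1\big(\omega_1(\beta(z,0))\big)_{1,1}.
\]
The right side extends continuously to $I$. By Stieltjes inversion, the law of $P(c,d)$ is absolutely continuous on $I$ with the continuous density $\rho$.

We come to the main step.

\begin{proposition}\label{key}
Assume that the model is regular on $I$. Let $z_N\to x\in I$ with $N(\Im z_N)^3\to+\infty$. Then
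\[
g_N(\beta(z_N,0))\to g(x)\qquad\text{and}\qquad\|\E R_N(\beta(z_N,0))\|=O(1).
\]
The same is true if $N$ runs through a subsequence.
\end{proposition}

\begin{proof}
Choose a closed ball $\Ball\subset M_n(\C)^2$ of positive radius centered at $w^x$, and compact neighborhoods $J_j\subset\R$ of $\supp\mu_j$, with two properties: $w_j-s\gamma_j$ is invertible for all $w\in\Ball$ and $s\in J_j$, and $w^x$ is the only solution of \eqref{system} in $\Ball$. By strong convergence, $\supp\mu_j^{(N)}\subset J_j$ for large $N$.

Call $t\in[0,1]$ \emph{good for $N$} if, at the point $\beta(z_N,t)$, the matrix $g_N$ is invertible and $\omega^{(N)}\in\Ball$. For large $N$ and every good $t$,
\begin{equation}\label{bounds}
\|g_N^{-1}\|\le K,\qquad\|(\omega_j^{(N)}-B_j)^{-1}\|\le K.
\end{equation}
The first bound follows from \eqref{sum}. The second holds because $\omega_j^{(N)}-B_j$ is a direct sum of matrices $\omega_j^{(N)}-s\gamma_j$ with $s\in J_j$, and $\Ball\times J_j$ is compact. Since $g_N$ and $\E\av{R_NA_j}$ are continuous in $t\in[0,1]$, the first bound also shows that the good values of $t$ form a closed set.

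\smallskip
\emph{Step 1: the smallest good value tends to $0$.} Fix $t\in(0,1]$ so small that $\omega(\beta(x,t))$ is interior to $\Ball$. We have $R_N(\beta(x,t))=f(H_N-\beta(x,0))$ with $f(y)=(it-y)^{-1}$, and the matrices $H_N-\beta(x,0)$ are self-adjoint and uniformly bounded. Approximating $f$ by polynomials on a compact interval and using \eqref{free}, we get
\[
\E\av{R_N}\to G_H,\qquad\E\av{R_NA_j}\to\av{Ra_j}\qquad\text{at }\beta(x,t).
\]
Replacing $x$ by $z_N$ changes $R_N$ by at most $|z_N-x|/t^2$ in norm. As $G_H$ is invertible by \eqref{sub2}, it follows from \eqref{sub1} that $\omega^{(N)}(\beta(z_N,t))$ is eventually defined and tends to $\omega(\beta(x,t))$. So $t$ is good for all large $N$. Since $t$ can be taken arbitrarily small, the smallest good value $t_N$ exists for large $N$, and $t_N\to0$.

\smallskip
\emph{Step 2: convergence at $t_N$.} Evaluate everything at $\beta(z_N,t_N)$. Lemma \ref{approx} and \eqref{bounds} give
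\begin{equation}\label{close}
\big\|S_j-(\omega_j^{(N)}-B_j)^{-1}\big\|\le\frac{K}{N(\Im z_N)^3}\to0.
\end{equation}
Taking the partial trace,
\[
g_N=\int(\omega_j^{(N)}-s\gamma_j)^{-1}\,\mu_j^{(N)}(ds)+o(1),\qquad j=1,2.
\]
Suppose that $\omega^{(N)}\to w\in\Ball$ along a subsequence. The integrands converge uniformly on $J_j$, so along this subsequence $g_N\to G_j(w_j)$ for both $j$. Then \eqref{sum} shows that $w$ solves \eqref{system}, whence $w=w^x$. As $\Ball$ is compact, we conclude that $\omega^{(N)}\to w^x$ and $g_N\to g(x)$. Also, $\E R_N=S_1$ is bounded, by \eqref{bounds} and \eqref{close}.

\smallskip
\emph{Step 3: $t_N=0$ for large $N$.} By Step 2, $\omega^{(N)}(\beta(z_N,t_N))$ is interior to $\Ball$ for large $N$. For each such $N$, all $t\in[0,1]$ close enough to $t_N$ are good, by continuity. Minimality forces $t_N=0$, so the conclusions of Step 2 are the ones claimed.
\end{proof}

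\begin{remark}
Only the mean of $R_N$ is bounded. If $\lambda\in I$ is an eigenvalue of $P_N$, then $\beta(\lambda,0)-H_N$ is singular, so $\|R_N(\beta(z,t))\|\ge(|z-\lambda|+t)^{-1}$. Thus the uniform bound on $R_N$ itself stated in \cite[Lemma 3.15]{Ho}, and used there to remove the regularization, cannot hold when $I$ contains eigenvalues. Step 3 needs no such bound.
\end{remark}

\subsection{Main Results}

Fix $\theta\in(0,1/4)$. Both theorems follow from Proposition \ref{key} and an estimate for
\[
\Delta_N=\max_{1\le k\le N}\ \sup_{z\in I+i[N^{-\theta},1]}\Big|\big[(z-P_N)^{-1}-\E(z-P_N)^{-1}\big]_{k,k}\Big|.
\]

\begin{lemma}\label{uniform}
If $\varepsilon>0$ and $0<\delta<1-4\theta$, then $\P(\Delta_N>\varepsilon)\le\exp(-N^\delta)$ for all large $N$.
\end{lemma}

\begin{proof}
The quantity under the supremum is $2N^{2\theta}$-Lipschitz in $z$. Restricting $z$ to a $1/N$-net with at most $KN^2$ points therefore changes $\Delta_N$ by at most $2N^{-1/2}$. Apply \eqref{tail} with $t=0$, $s=\varepsilon/2$ and $T=e_{1,1}\otimes e_{k,k}$. A union bound gives $\P(\Delta_N>\varepsilon)\le KN^3\exp(-\varepsilon^2N^{1-4\theta}/K)$ for large $N$.
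\end{proof}

\subsubsection{The Local Limit Theorem}

We pass from Cauchy transforms to eigenvalue counts by an elementary lemma, in the spirit of Loomis's converse to Fatou's theorem \cite{Loomis}.

\begin{lemma}\label{tauber}
Let $\nu_N$ be finite positive measures on $\R$ and let $r\ge0$. If
\[
\int\frac{s}{s^2+y^2}\,\nu_N(dy)\to\pi r\qquad\text{for every }s\in[1,2],
\]
then $\nu_N([-1,1])\to2r$.
\end{lemma}

\begin{proof}
Let $\sigma_N$ and $\sigma$ be the images of $(1+y^2)^{-1}\nu_N(dy)$ and $(1+y^2)^{-1}r\,dy$ under the map $y\mapsto\xi=(1+y^2)^{-1}\in[0,1]$. With $a=s^2-1$, the hypothesis reads
\[
\int\frac{\sigma_N(d\xi)}{1+a\xi}\to\int\frac{\sigma(d\xi)}{1+a\xi},\qquad0\le a\le3.
\]
The case $a=0$ bounds the masses of the $\sigma_N$. Expanding in powers of $a$ near $0$ shows that any weak limit point of $(\sigma_N)$ on $[0,1]$ has the same moments as $\sigma$. Hence $\sigma_N\to\sigma$ weakly. Since $\sigma$ has no atoms,
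\[
\nu_N([-1,1])=\int_{[1/2,1]}\xi^{-1}\,\sigma_N(d\xi)\to\int_{[1/2,1]}\xi^{-1}\,\sigma(d\xi)=2r.\qedhere
\]
\end{proof}

\begin{theorem}\label{LLT}
Suppose that $C_N$ and $D_N$ converge strongly and that the model is regular on the compact interval $I$. Let $0<\theta<1/4$, and let $\eta_N\to0$ satisfy $\eta_N\ge N^{-\theta}$ for large $N$. Then, almost surely,
\[
\sup_{x\in I}\left|\frac{M_{\eta_N}(x)}{2N\eta_N}-\rho(x)\right|\to0.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{uniform} and the Borel--Cantelli lemma, $\Delta_N\to0$ almost surely. Fix an outcome for which this holds. As $I$ is compact and $\rho$ is continuous, it is enough to show that $M_{\eta_N}(x_N)/(2N\eta_N)\to\rho(x)$ along any subsequence on which points $x_N\in I$ converge to some $x$.

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $P_N$, and put
\[
\nu_N=\frac1{N\eta_N}\sum_{m=1}^N\delta_{(\lambda_m-x_N)/\eta_N}.
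\]
For $s\in[1,2]$ and $z_N=x_N+is\eta_N$, formula \eqref{schur} and Proposition \ref{key} give
\[
\int\frac{s\,\nu_N(dy)}{s^2+y^2}=-\Im\tr(z_N-P_N)^{-1}=-\Im\big(g_N(\beta(z_N,0))_{1,1}\big)+O(\Delta_N)\to\pi\rho(x).
\]
By Lemma \ref{tauber}, $M_{\eta_N}(x_N)/(N\eta_N)=\nu_N([-1,1])\to2\rho(x)$.
\end{proof}

The choice $\eta_N=(N^{-1/12}\log N)^\alpha$ with $0<\alpha<1$ gives \cite[Theorem 3.17]{Ho}, together with the uniformity in $x$ announced in the introduction of that paper.

\begin{remark}
The statement of \cite[Theorem 3.17]{Ho} mentions only weak convergence, but strong convergence is a standing assumption of the section containing it. It cannot be dropped. Take $P=X_1+X_2$ and $D_N=0$, and let $C_N$ be a diagonal projection of rank $\lfloor N/\log N\rfloor$. The weak limits are $c=d=0$, so $\omega_j(\beta)=\beta$. The model is regular on $[1/2,2]$, the derivative in B being $(b_1,b_2)\mapsto-x^{-2}(b_2,b_1)$. Yet $\rho(1)=0$, while $M_{\eta_N}(1)/(2N\eta_N)\to\infty$ for the above choice of $\eta_N$.
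\end{remark}

\subsubsection{Delocalization of Eigenvectors}

The last step is the usual spectral decomposition argument, as in \cite{ESY,Kargin,Ho}.

\begin{theorem}\label{deloc}
Suppose that $C_N$ and $D_N$ converge strongly and that the model is regular on the compact interval $I$. Let $0<\theta<1/4$ and $0<\delta<1-4\theta$. There is a constant $K$ such that, for all large $N$, with probability at least $1-\exp(-N^\delta)$ every unit eigenvector $v$ of $P_N$ with eigenvalue in $I$ satisfies
\[
\max_{1\le k\le N}|v(k)|^2\le KN^{-\theta}.
\]
\end{theorem}

\begin{proof}
Let $\eta=N^{-\theta}$. There is a constant $K_0$ such that $\|\E(x+i\eta-P_N)^{-1}\|\le K_0$ for all $x\in I$ and all $N$. Otherwise these norms would tend to infinity along a subsequence with $x_N\to x\in I$. By \eqref{schur}, this would contradict Proposition \ref{key}.

If $P_Nv=\lambda v$ with $\lambda\in I$ and $\|v\|=1$, complete $v$ to an orthonormal basis of eigenvectors $v_m$, with eigenvalues $\lambda_m$. Then
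\[
\frac{|v(k)|^2}{\eta}\le\sum_{m=1}^N\frac{\eta\,|v_m(k)|^2}{(\lambda-\lambda_m)^2+\eta^2}=-\Im\big[(\lambda+i\eta-P_N)^{-1}\big]_{k,k}\le K_0+\Delta_N.
\]
Lemma \ref{uniform} with $\varepsilon=1$ finishes the proof.
\end{proof}

For $\theta=1/5$ we get $|v(k)|\le KN^{-1/10}$. For large $N$, both $|v(k)|$ and $|v(k)|^2$ are then below $N^{-\alpha/12}\log N$ for every $\alpha\in(0,1)$. This gives \cite[Theorem 3.19]{Ho}.

\begin{remark}
Theorems \ref{LLT} and \ref{deloc} hold, with the same proofs, if B is replaced by the weaker requirement that $w^x$ be an isolated solution of \eqref{system}. This allows some spectral edges. For example, let $P=X_1+X_2$ with $c,d$ standard semicircular, and let $I=[-2\sqrt2,2\sqrt2]$ be the whole limiting spectrum. The functions $\omega_j(z)=z-G_H(z)$ are continuous up to $I$. They are nonreal inside $I$ and equal $\pm3/\sqrt2\notin[-2,2]$ at its endpoints, so A holds. Any solution of \eqref{system} has $w_1=w_2=h+1/h$, where $h=G_j(w_j)$ satisfies $2h+1/h=x$. There are therefore at most two solutions, and both theorems hold on all of $I$.
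\end{remark}

\end{document}
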